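\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{The Exact Cost of Byzantine Faults in Distributed Machine Learning using D-SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Byzantine fault-tolerance in distributed stochastic gradient descent (D-SGD), for a smooth and $\lambda$-strongly convex expected loss and stochastic gradients of variance at most $\sigma^2$. Gupta, Liu and Vaidya bounded the error of comparative gradient elimination (CGE) by a quantity that does not vanish. Later methods have mean squared error $\mathcal O(1/T)$ after $T$ iterations, and the known upper and lower bounds differ by constant and condition-number factors. We determine the leading constant. Suppose that $T$ and the number of agents grow, and that a fraction $\alpha\le 0.282$ of the agents is faulty. Then the minimax mean squared error is
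\[
(1+o(1))\,\frac{\sigma^2}{\lambda^2T}\,\ln\frac{1-\alpha}{1-2\alpha}.
\]
It is attained in every fixed dimension by D-SGD with CGE, followed by one correction step that uses a new gradient-filter. Our upper and lower bounds hold for all $\alpha<1/2$, and differ by less than $3\%$ for $\alpha\le1/3$. The only added condition on the loss is that its gradient has one-sided directional derivatives at the minimum. Without this condition we obtain the same constant up to a factor that tends to one as $\alpha\to0$.
\end{abstract}

\section{Introduction}

In distributed learning, several agents draw data from a common source and help a server fit a single model. Some agents may be Byzantine faulty~\cite{lamport}, and one such agent is enough to defeat plain gradient averaging~\cite{blanchard}. Many algorithms are now known to converge despite these faults. We ask exactly how much accuracy the faults must cost.

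{\bf The learning problem:} Let $\D$ be a data distribution, and let $\ell(w,z)$ be the loss of a parameter $w\in\R^d$ on a data point (or mini-batch) $z$. The goal is to estimate the minimum $w^*$ of
\[
Q(w)=\E_{z\sim\D}\,\ell(w,z).
\]
Throughout, $Q$ is $\lambda$-strongly convex with $\mu$-Lipschitz gradients, and the stochastic gradients have variance at most $\sigma^2$.

{\bf System architecture:} A trusted server communicates synchronously with $n$ agents. In iteration $t$ it broadcasts a point $w^t$. Each non-faulty agent $i$ draws a fresh independent sample $z_i^t\sim\D$ and replies with $g_i^t=\nabla\ell(w^t,z_i^t)$. An unknown set of at most $f$ agents, fixed in advance, is faulty. These agents know the problem, the algorithm and all samples drawn so far, including the current ones, and they may send any vectors. A missing reply is read as zero. After at most $T$ iterations the server outputs an estimate $\widehat w$.

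{\bf Fault-tolerance in the D-SGD method:} Gupta, Liu and Vaidya~\cite{glv} analyze the CGE gradient-filter, which discards the $f$ replies of largest norm. Their main theorem assumes $f/n<\lambda/(2\lambda+\mu)$, and states that $\E\norm{w^t-w^*}^2$ is at most a geometrically decaying term plus a floor. For every admissible step-size, their floor is at least $(f^2/n)\,\sigma^2/\lambda^2$. Subsequent work removed the floor by using the history of each agent~\cite{karimireddy,farhadkhani,shi,ruan}. For $f/n$ bounded away from $1/2$, the results of Farhadkhani et al.~\cite{farhadkhani} place the leading term of the best possible mean squared error between
\begin{equation}\label{eq:known}
\Omega\left(\frac{f+1}{n}\cdot\frac{\sigma^2}{\lambda^2T}\right)
\quad\text{and}\quad
\mathcal O\left(\frac{\mu}{\lambda}\cdot\frac{f+1}{n}\cdot\frac{\sigma^2}{\lambda^2T}\right).
\end{equation}

\subsection{Summary of our contributions}

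\begin{itemize}
\item {\bf The exact minimax error:} Our main result closes the gap in~\eqref{eq:known} asymptotically, including the constant. Section~\ref{sec:ft} gives the formal statement.

\begin{theorem*}[Informal]
Suppose that $\nabla Q$ has one-sided directional derivatives at $w^*$. Let $n,T\to\infty$ at any relative speed, with $f/n\to\alpha$, where
$0<\alpha\le\alpha_0=\frac{\sqrt e-1}{2\sqrt e-1}=0.2823\ldots$ Then the smallest worst-case value of $\E\norm{\widehat w-w^*}^2$ over all algorithms is
\[
(1+o(1))\,\frac{\sigma^2}{\lambda^2T}\,\ln\frac{n-f}{n-2f}.
\]
\end{theorem*}

The constant depends on neither $d$ nor $\mu/\lambda$. The range $\alpha\le\alpha_0$ contains the whole range of~\cite{glv} when $\mu/\lambda\ge1.55$. For $\alpha_0<\alpha<1/2$ we prove explicit upper and lower bounds that do not coincide.

\item {\bf A new gradient-filter:} The filter turns the sequence of replies of each agent into a {\em score} in the unit ball. If the replies have total signal-to-noise ratio at least $L\le1/2$, the expected score in the unknown direction of their mean is asymptotically at least $1-e^{-L}$. A faulty score is at least $-1$ in that direction. The non-faulty agents therefore prevail once $(1-\alpha)(1-e^{-L})>\alpha$, which gives the logarithm above.

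\item {\bf A sharp constant under the original assumptions:} Without directional derivatives, a simple norm-based filter attains the same constant up to a factor that tends to one as $\alpha\to0$.
\end{itemize}

These results are asymptotic, and the algorithms use the values of $\sigma$, $\lambda$, $\mu$ and the faulty fraction.

\subsection{Comparisons with Related Work}

\begin{itemize}
\item {\bf Convergence rates:} The analyses in~\cite{karimireddy,farhadkhani,ruan} use momentum, and Shi et al.~\cite{shi} add acceleration. These works give finite-time bounds and treat settings that we do not, such as non-convex losses or heterogeneous data. Alistarh et al.~\cite{alistarh} obtain a dependence on $\alpha^2$ in place of $\alpha$, up to logarithms, under the stronger assumption of almost surely bounded noise. To our knowledge, no earlier work identifies the leading constant under bounded variance, even for quadratic losses. The quadratic case is mean estimation from untrusted batches, a model introduced for discrete distributions by Qiao and Valiant~\cite{qiao}.

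\item {\bf Norm-based filters:} We use CGE only to reach a neighborhood of $w^*$. The threshold $1/3$ for this filter appears in Zhou et al.~\cite{zhou}, and a closely related error bound appears in Gaucher et al.~\cite{gaucher}. Our analysis of this step follows the same lines. The permanent removal of agents in Algorithm~\ref{alg:two} follows~\cite{alistarh}; see also~\cite{kane}.

\item {\bf Robust estimation:} Balancing bounded scores is Huber's idea~\cite{huber}, and our iteration for doing so resembles centered clipping~\cite{karimireddy}. Catoni~\cite{catoni} controls scores by quadratic bounds. Potentials indexed by the remaining time are familiar from drifting games~\cite{schapire}. For a single observation, sharp testing bounds from means and variances are given in~\cite{nishiyama}. Our last step is a Hessian-free version of the classical one-step correction~\cite{bickel}. The main new ingredient is the score and its potential (Lemmas~\ref{lem:update} and~\ref{lem:score}).

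\item {\bf Lower bounds:} We use the standard contamination argument~\cite{huber,chen} with the rare-event distributions of~\cite{devroye}, and keep track of the constant. A one-sided version of this construction gives the lower bound in~\cite{farhadkhani}.
\end{itemize}

\section{Proposed Algorithm}\label{sec:algo}

Fix the limiting faulty fraction $\alpha\in(0,1/2)$. Define
\begin{equation}\label{eq:c}
c(\alpha)=\ln\frac{1-\alpha}{1-2\alpha},\qquad
\overline c(\alpha)=\begin{cases}c(\alpha),&\alpha\le\alpha_0,\\[2pt] e^{c(\alpha)-1/2}-\frac12,&\alpha>\alpha_0,\end{cases}
\qquad
\phi(L)=\begin{cases}e^{-L},&L\le\frac12,\\[2pt] \frac{e^{-1/2}}{L+1/2},&L>\frac12.\end{cases}
\end{equation}
Note that $c(\alpha_0)=1/2$, that $\phi$ is strictly decreasing, and that $\phi(\overline c(\alpha))=\frac{1-2\alpha}{1-\alpha}$. We write $\clip_B$ for the projection onto the ball of radius $B$ about the origin.

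{\bf Localization:} If $\alpha<1/3$, let $\F$ be the CGE filter, normalized to return the average of the $n-f$ inputs of smallest norm. Otherwise let $\F$ be the coordinate-wise median~\cite{yin}. For $v\in\R^d$, let $w(v)$ be the solution of $\nabla Q(w)=v$, so that $w(0)=w^*$.

The routine $\Loc(v,N)$ approximates $w(v)$. One {\em run} starts at $w^0$ and takes $J=\lfloor\sqrt N\rfloor$ steps. In step $j=0,\ldots,J-1$, the server broadcasts the current point $w$ for
\[
k_j=\left\lceil \frac{N}{12(J-j)^2}\right\rceil
\]
iterations. It computes the average $\overline g_i$ of the replies of each agent $i$, and moves to $w-\F(\overline g_1-v,\ldots,\overline g_n-v)/\mu$. The routine returns the coordinate-wise median of three consecutive runs. For $N\ge36$ it uses at most $3(\sqrt N+N/6)\le N$ iterations.

{\bf Updating a score:} For $\tau\ge0$ and $s\in[0,1]$, let
\begin{equation}\label{eq:ab}
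a_\tau(s)=\frac{1-s}{2}\,e^{-\tau(1+s)^2},\qquad b_\tau(s)=\frac{1+s}{2}\,e^{-\tau(1-s)^2}.
\end{equation}
Write a score as $\psi=s\nu$, with $s\in[0,1]$ and $\norm\nu=1$. If $\psi=0$, take any fixed unit vector for $\nu$. Given $\tau\in[0,1/2]$ and an input $y\in\R^d$, put
\[
a=a_\tau(s),\quad b=b_\tau(s),\quad p=1+s,\quad q=1-s,\quad y_\perp=y-\iprod{y}{\nu}\nu,
\]
and compute
\begin{equation}\label{eq:update}
a'=a\norm{\nu-py}^2,\qquad b'=b\norm{\nu+qy}^2,\qquad x=(b'-a')\,\nu+2(ap+bq)\,y_\perp .
\end{equation}
Let $s'$ be the smallest number in $[0,1]$ with $a_\tau(s')\le(a'+b'-\norm x)/2$. Lemma~\ref{lem:update} shows that it exists. Let $\nu'=x/\norm x$, or $\nu'=\nu$ if $x=0$. The updated score is $U_\tau(\psi,y)=s'\nu'$.

{\bf The score of a sequence:} Given $\delta>0$ and $y_1,\ldots,y_N\in\R^d$, let $N_2=\min\{N,\lfloor1/(2\delta)\rfloor\}$ and $N_1=N-N_2$. Set
\begin{align}
\psi_{N_1}&=U_{N_2\delta}\left(0,\ \clip_1\left(\frac{y_1+\cdots+y_{N_1}}{1+N_1\delta}\right)\right),\label{eq:first}\\
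\psi_t&=U_{(N-t)\delta}\left(\psi_{t-1},\ y_t+\delta\psi_{t-1}\right),\qquad N_1<t\le N,\label{eq:next}
\end{align}
and define $\mathsf{Score}_\delta(y_1,\ldots,y_N)=\psi_N$. If $N\delta\le1/2$, then $N_1=0$ and~\eqref{eq:first} reads $\psi_0=0$.

\begin{algo}[D-SGD with a score-based correction]\label{alg:one}
The parameters are $L>\overline c(\alpha)$, $\theta\in(0,1/4)$ and $M,\Gamma\ge1$. Let
\[
N_0=\lfloor\theta T\rfloor,\quad N=T-2N_0,\quad \delta=\frac LN,\quad r=(1+\theta)\sigma\sqrt\delta,\quad
\gamma=\min\left\{\theta,\ \frac{(1-\alpha)(1-\phi(L))-\alpha}{2}\right\}>0.
\]
\begin{itemize}
\item[$\diamond$] {\bf Step S1:} The server computes $\overline w=\Loc(0,N_0)$.

\item[$\diamond$] {\bf Step S2 (score filter):} The server broadcasts $\overline w$ for $N$ iterations and stores the replies $g_i^1,\ldots,g_i^N$ of each agent $i$. Let
\[
\Psi(v)=\frac1n\sum_{i=1}^n\mathsf{Score}_\delta\left(\tfrac\delta r(g_i^1-v),\ldots,\tfrac\delta r(g_i^N-v)\right).
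\]
Starting from $v=0$, the server repeats the update
\begin{equation}\label{eq:ascent}
v\leftarrow\operatorname{round}\big(\clip_{Mr}(v+\gamma r\,\Psi(v))\big)
\end{equation}
$\lceil4M/\gamma^2\rceil$ times, and calls the result $\widehat v$. Here each coordinate is rounded toward zero to a multiple of $\gamma^2r/(4\sqrt d)$.

\item[$\diamond$] {\bf Step S3:} The server computes $w'=\Loc(\Gamma\widehat v,N_0)$ and outputs $\widehat w=\overline w-(w'-\overline w)/\Gamma$.
\end{itemize}
\end{algo}

Step S2 spends almost all iterations on estimating $\nabla Q(\overline w)$. Step S3 converts this estimate into a displacement. It does so at a scale magnified by $\Gamma$, which divides the error of $\Loc$ by $\Gamma$. This is the only step that needs directional derivatives, and the next algorithm avoids it.

\begin{algo}[D-SGD with clipping and permanent elimination]\label{alg:two}
The parameters are $\theta\in(0,1/4)$, $M\ge1$ and a positive integer $K$. Let
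\[
k=\left\lfloor\frac{(1-\theta)T}{K}\right\rfloor,\quad \sigma_k=\frac{\sigma}{\sqrt k},\quad r=\sigma_k\sqrt{\frac\alpha K},\quad B_1=\frac{Kr}{2\alpha},\quad B_2=\sigma_k\,\alpha^{-1/4}.
\]
\begin{itemize}
\item[$\diamond$] {\bf Step S1:} The server computes $w_1=\Loc(0,\lfloor\theta T\rfloor)$. Let $W$ be the ball of radius $Mr$ about $w_1$. All agents start as active.

\item[$\diamond$] {\bf Step S2:} For $j=1,\ldots,K$, the server broadcasts $w_j$ for $k$ iterations and computes the average reply $\overline g_i$ of each agent. With $\Pi_W$ the projection onto $W$, it sets
\[
v_j=\frac1n\sum_{i\text{ active}}\clip_{B_1}(\overline g_i),\qquad w_{j+1}=\Pi_W(w_j-v_j/\mu).
\]
It then permanently deactivates every agent with $\norm{\overline g_i}>B_2$.

\item[$\diamond$] {\bf Step S3:} The server outputs $\widehat w=(w_1+\cdots+w_K)/K$.
\end{itemize}
\end{algo}

{\bf Complexity:} In both algorithms the agents do the same work as in ordinary D-SGD. For $\alpha<1/3$, the routine $\Loc$ and Algorithm~\ref{alg:two} cost the server $\mathcal O(n(d+\log n))$ per iteration, as CGE does. The score filter makes a number of passes over the stored replies that is independent of $n$, $T$ and $d$. In one pass, each reply costs $\mathcal O(d)$ operations and one inversion of the monotone scalar function $a_\tau$.

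\subsection{Fault-Tolerance Property}\label{sec:ft}

The first three assumptions are those of~\cite{glv}, with $\sigma>0$ and $0<\lambda\le\mu$.

\begin{assumption}[Bounded variance]\label{as:var}
For all $w$, $\E_{z\sim\D}\nabla\ell(w,z)=\nabla Q(w)$ and $\E_{z\sim\D}\norm{\nabla\ell(w,z)-\nabla Q(w)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Lipschitz smoothness]\label{as:lip}
For all $w,w'$, $\norm{\nabla Q(w)-\nabla Q(w')}\le\mu\norm{w-w'}$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:cvx}
For all $w,w'$, $\iprod{w-w'}{\nabla Q(w)-\nabla Q(w')}\ge\lambda\norm{w-w'}^2$.
\end{assumption}

Let $\omega:[0,\infty)\to[0,\infty)$ be bounded and non-decreasing, with $\omega(t)\to0$ as $t\to0$.

\begin{assumption}[Directional derivatives at the minimum]\label{as:dir}
There is a map $A:\R^d\to\R^d$, with $A(tx)=tA(x)$ for $t\ge0$, such that
\[
\norm{\nabla Q(w^*+x)-A(x)}\le\omega(\norm x)\norm x,\qquad\forall x\in\R^d.
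\]
\end{assumption}

The map $A$ need not be linear, and the server knows neither $A$ nor $\omega$. Assumption~\ref{as:dir} holds for some $\omega$ whenever $\nabla Q$ has one-sided directional derivatives at $w^*$. Indeed, the maps $x\mapsto\nabla Q(w^*+tx)/t$ are $\mu$-Lipschitz, so their pointwise convergence as $t\downarrow0$ is uniform on the unit sphere. This covers every $Q$ with a Hessian at $w^*$, and also piecewise quadratic $Q$.

Fix $d,\sigma,\lambda,\mu,\omega$, the initial point $w^0$ and a radius $R>0$. The {\em normalized error} of an algorithm is
\[
\Err=\frac{\lambda^2T}{\sigma^2}\,\sup\,\E\norm{\widehat w-w^*}^2 .
\]
The supremum is over all faulty sets of size at most $f$, all faulty behaviors, and all problems $(\ell,\D)$ that satisfy $\norm{w^0-w^*}\le R$ and the assumptions named in the theorem. Limits are taken along an arbitrary sequence of triples $(n,f,T)$ with
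\begin{equation}\label{eq:limit}
n\to\infty,\qquad T\to\infty,\qquad f/n\to\alpha\in(0,1/2).
\end{equation}

\begin{theorem}\label{thm:main}
Consider the problems that satisfy Assumptions~\ref{as:var}--\ref{as:dir}.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ there are parameters, independent of $n$ and $T$, for which Algorithm~\ref{alg:one} has $\limsup\Err\le\overline c(\alpha)+\varepsilon$.
\item[(b)] Every sequence of algorithms, possibly randomized, has $\liminf\Err\ge c(\alpha)$.
\end{itemize}
In particular, for $\alpha\le\alpha_0$,
\[
\lim\ \inf_{\text{algorithms}}\Err=\ln\frac{1-\alpha}{1-2\alpha}.
\]
\end{theorem}

\begin{theorem}\label{thm:two}
Consider the problems that satisfy Assumptions~\ref{as:var}--\ref{as:cvx}. For every $\varepsilon>0$ there are parameters and a number $\alpha_1>0$, depending only on $\varepsilon,\sigma,\lambda,\mu$, such that for $\alpha\le\alpha_1$ Algorithm~\ref{alg:two} has
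\[
\limsup\Err\le(1+\varepsilon)\,\alpha\le(1+\varepsilon)\,c(\alpha).
\]
\end{theorem}

The lower bound of Theorem~\ref{thm:main}(b) also applies to the larger class in Theorem~\ref{thm:two}. For a direct comparison with~\cite{glv}, we record the finite-time bound for CGE on which localization rests.

\begin{proposition}\label{prop:cge}
Let Assumptions~\ref{as:var}--\ref{as:cvx} hold, and let $f<n/3$ and $0<\eta\le1/\mu$. With $\F$ the normalized CGE filter, the iterates $w^{t+1}=w^t-\eta\F(g_1^t,\ldots,g_n^t)$ satisfy
\[
\E\norm{w^t-w^*}^2\le\frac\mu\lambda\left(1-\eta\lambda\,\frac{n-3f}{n-f}\right)^t\norm{w^0-w^*}^2+\frac{(1+2\sqrt f)^2(n-f)}{(n-3f)^2}\cdot\frac{\sigma^2}{\lambda^2}.
\]
\end{proposition}

\section{Numerical Values of the Bounds}\label{sec:num}

We report no experiments. The table evaluates the two constants in Theorem~\ref{thm:main}.

\begin{center}
\begin{tabular}{c|cccccc}
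$\alpha$ & $0.1$ & $0.2$ & $0.25$ & $\alpha_0$ & $1/3$ & $0.4$\\ \hline
lower bound $c(\alpha)$ & $0.118$ & $0.288$ & $0.405$ & $0.5$ & $0.693$ & $1.099$\\
upper bound $\overline c(\alpha)$ & $0.118$ & $0.288$ & $0.405$ & $0.5$ & $0.713$ & $1.320$
\end{tabular}
\end{center}

The ratio $\overline c/c$ is non-decreasing, so it is below $1.03$ for all $\alpha\le1/3$. This includes every faulty fraction allowed in~\cite{glv}.

Some restriction on $\alpha$ is necessary for the exact formula. Let $\Phi$ be the standard normal distribution function. Section~\ref{app:lower} also proves the lower bound $[\Phi^{-1}(1/(2-2\alpha))]^2$. At $\alpha=0.45$ this is about $1.78$, whereas $c(0.45)$ is about $1.70$.

\section{Summary}

We have determined the asymptotic minimax error of Byzantine fault-tolerant distributed learning under bounded variance, for faulty fractions up to $\alpha_0$ and losses whose gradient is directionally differentiable at the minimum. The error is attained by CGE followed by one score-based correction. Two questions remain open: the exact constant for $\alpha>\alpha_0$, and whether Assumption~\ref{as:dir} can be dropped for fixed $\alpha$, as it can in the limit $\alpha\to0$.

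\begin{thebibliography}{99}
\bibitem{alistarh} D. Alistarh, Z. Allen-Zhu, and J. Li. Byzantine stochastic gradient descent. In {\em NeurIPS}, 2018.
\bibitem{bickel} P. J. Bickel. One-step Huber estimates in the linear model. {\em J. Amer. Statist. Assoc.}, 70, 1975.
\bibitem{blanchard} P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In {\em NeurIPS}, 2017.
\bibitem{catoni} O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem{chen} M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. {\em Ann. Statist.}, 46, 2018.
\bibitem{devroye} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. {\em Ann. Statist.}, 44, 2016.
\bibitem{farhadkhani} S. Farhadkhani, R. Guerraoui, N. Gupta, and R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.
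\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx. Unified breakdown analysis for Byzantine robust gossip. In {\em ICML}, 2025.
\bibitem{glv} N. Gupta, S. Liu, and N. Vaidya. Byzantine fault-tolerant distributed machine learning using D-SGD and norm-based comparative gradient elimination (CGE). arXiv:2008.04699, 2020.
\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. {\em Ann. Math. Statist.}, 35, 1964.
\bibitem{kane} D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu. Online robust mean estimation. arXiv:2310.15932, 2023.
\bibitem{karimireddy} S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. In {\em ICML}, 2021.
\bibitem{lamport} L. Lamport, R. Shostak, and M. Pease. The Byzantine generals problem. {\em ACM Trans. Program. Lang. Syst.}, 4, 1982.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
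\bibitem{nishiyama} T. Nishiyama. Lower bounds for the total variation distance given means and variances of distributions. arXiv:2212.05820, 2022.
\bibitem{qiao} M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In {\em ITCS}, 2018.
\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: a unified analysis and tight error bounds. arXiv:2604.10179, 2026.
\bibitem{schapire} R. E. Schapire. Drifting games. {\em Machine Learning}, 43, 2001.
\bibitem{shi} Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
\bibitem{yin} D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. In {\em ICML}, 2018.
\bibitem{zhou} G. Zhou, P. Xu, Y. Wang, and Z. Tian. Robust distributed learning against both distributional shifts and Byzantine attacks. arXiv:2210.16682, 2022.
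\end{thebibliography}

\section{Appendix: Proofs of Theorems~\ref{thm:main} and~\ref{thm:two}}

Fix a set $\Hs$ of $h=n-f$ non-faulty agents. The variance of a random vector $X$ is $\E\norm{X-\E X}^2$, and $\norm X_{L^p}=(\E\norm X^p)^{1/p}$. The word {\em eventually} and the symbol $o(1)$ refer to the limit~\eqref{eq:limit}. Both are uniform over problems and faulty behaviors.

\subsection{Useful Observations and Lemmas}

The first two lemmas concern localization and use only Assumptions~\ref{as:var}--\ref{as:cvx}.

\begin{lemma}\label{lem:filter}
Let the vectors $g_i$, $i\in\Hs$, be independent with mean $m$ and variance at most $\sigma^2/k$, and let the other $g_i$ be arbitrary. Then
\[
\E\norm{\F(g_1,\ldots,g_n)-m}^2\le\chi\norm m^2+\vartheta\,\sigma^2/k .
\]
For CGE with $f<n/3$ this holds with $\chi=\frac{2f}{n-f}$ and $\vartheta=\frac{(1+2\sqrt f)^2}{n-3f}$. For the median with $f<n/2$ it holds with $\chi=0$ and $\vartheta=\frac{2(n-f)}{n-2f}$.
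\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of agents that CGE retains. The sets $\mathcal K\setminus\Hs$ and $\Hs\setminus\mathcal K$ have the same size, at most $f$. No vector in the first has larger norm than a vector in the second. Hence
\[
\Big\lVert\sum_{i\in\mathcal K}g_i-\sum_{i\in\Hs}g_i\Big\rVert\le2\sum_{i\in\Hs\setminus\mathcal K}\norm{g_i}\le2f\norm m+2\Big(f\sum_{i\in\Hs}\norm{g_i-m}^2\Big)^{1/2}.
\]
Add $\lVert\sum_{i\in\Hs}(g_i-m)\rVert$ and divide by $h$. This gives $\norm{\F-m}\le\chi\norm m+X$ with $\E X^2\le(1+2\sqrt f)^2\sigma^2/(hk)$. By convexity, $(\chi\norm m+X)^2\le\chi\norm m^2+X^2/(1-\chi)$. The claim follows since $h(1-\chi)=n-3f$.

For the median, in each coordinate at least $n/2-f$ members of $\Hs$ are at least as far from $m$ as the median is. Thus $(n/2-f)\norm{\F-m}^2\le\sum_{i\in\Hs}\norm{g_i-m}^2$, and we take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cge}]
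For $\eta\le1/\mu$, smoothness gives
\[
Q(w-\eta\F)\le Q(w)-\tfrac\eta2\norm{\nabla Q(w)}^2+\tfrac\eta2\norm{\F-\nabla Q(w)}^2 .
\]
Let $G(w)=Q(w)-Q(w^*)$. Strong convexity gives $\norm{\nabla Q(w)}^2\ge2\lambda G(w)$. So, when $\F$ is applied to averages of $k$ replies at $w$, Lemma~\ref{lem:filter} yields
\begin{equation}\label{eq:descent}
\E\,G(w-\eta\F)\le\rho\,G(w)+\frac{\eta\vartheta\sigma^2}{2k},\qquad\rho=1-\eta\lambda(1-\chi).
\end{equation}
Iterate this with $k=1$, and use $\frac\lambda2\norm{w-w^*}^2\le G(w)\le\frac\mu2\norm{w-w^*}^2$.
\end{proof}

\begin{lemma}\label{lem:loc}
Fix $\theta>0$ and let $N_0=\lfloor\theta T\rfloor$. There is a constant $C_\alpha$, depending only on $\alpha,\sigma,\lambda,\mu$, such that eventually
\[
\norm{\Loc(v,N_0)-w(v)}_{L^3}\le C_\alpha/\sqrt{N_0}\qquad\text{whenever }\norm v\le1 .
\]
The bound holds conditionally on everything that precedes the call. For $\alpha\le1/4$ we may take $C_\alpha=C\sqrt\alpha$, where $C$ depends only on $\sigma,\lambda,\mu$.
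\end{lemma}

\begin{proof}
Apply~\eqref{eq:descent} with $\eta=1/\mu$ to the function $Q(w)-\iprod vw$. Its minimum $w(v)$ lies within $R+1/\lambda$ of $w^0$. Since $\sum_{l\ge1}l^2\rho^{l-1}\le2/(1-\rho)^3$, one run has mean squared error at most
\[
S=\frac\mu\lambda\,\rho^{J}\Big(R+\frac1\lambda\Big)^2+\frac{24\,\vartheta\sigma^2}{\lambda\mu(1-\rho)^3N_0},
\]
conditionally on its past. Along~\eqref{eq:limit}, $\rho$ has a limit below one and $\vartheta$ has a finite positive limit. So the first term is eventually smaller than the second. For $\alpha\le1/4$ we have $\lim\vartheta\le16\alpha$ and $\lim\chi\le2/3$.

We now use the usual median argument~\cite{ny}. By the conditional Markov inequality, the probability that at least two of the three runs have squared error above $tS$ is at most $3/t^2$. Otherwise two runs have squared error at most $tS$. Each coordinate of the median lies between the coordinates of these two runs, so the median has squared error at most $2tS$. Integrating this tail bound shows that the third moment of its error is at most $10(2S)^{3/2}$.
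\end{proof}

The next two lemmas concern the score. For $\psi=s\nu$ and a unit vector $u$, define the potential
\[
V_\tau(\psi,u)=a_\tau(s)\big(1+\iprod\nu u\big)+b_\tau(s)\big(1-\iprod\nu u\big).
\]
It satisfies
\begin{equation}\label{eq:ends}
V_0(\psi,u)=1-\iprod\psi u,\qquad V_\tau(0,u)=e^{-\tau},
\end{equation}
where the second identity holds for any choice of $\nu$. A single update controls the potential for all directions $u$ at once.

\begin{lemma}\label{lem:update}
Let $0\le\tau\le1/2$, $\norm\psi\le1$ and $y\in\R^d$. Then $U_\tau(\psi,y)$ is well defined. In the notation of~\eqref{eq:update}, every unit vector $u$ satisfies
\begin{equation}\label{eq:pot}
V_\tau\big(U_\tau(\psi,y),u\big)\le a'\big(1+\iprod\nu u\big)+b'\big(1-\iprod\nu u\big)-2(ap+bq)\iprod{y_\perp}{u}.
\end{equation}
\end{lemma}

\begin{proof}
Put $S=a'+b'$, $a''=(S-\norm x)/2$ and $b''=(S+\norm x)/2$. The right side of~\eqref{eq:pot} equals
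\[
S-\iprod xu=a''\big(1+\iprod{\nu'}u\big)+b''\big(1-\iprod{\nu'}u\big).
\]
The function $a_\tau$ is continuous and $a_\tau(1)=0$. It therefore suffices to show that $a''\ge0$ and $b_\tau(s')\le b''$. If $s=1$, then $a=q=0$ and $b=1$, so $a''=0$, $b''=1$ and $s'=1$, and both claims hold. Assume from now on that $s<1$.

{\em Step 1: a supporting line.} For $t\in[0,1)$ define
\[
\xi(t)=\frac{1-t}{\sqrt{a_\tau(t)}},\qquad\zeta(t)=\frac{1+t}{\sqrt{b_\tau(t)}},\qquad\kappa(t)=\frac{\zeta(t)}{\xi(t)}=\sqrt{\frac{1+t}{1-t}}\;e^{-2\tau t}.
\]
Since $\tau\le1/2$, we have $(\ln\kappa)'(t)=\frac1{1-t^2}-2\tau\ge0$. Hence $\kappa$ is non-decreasing and $\kappa\ge\kappa(0)=1$. Write $\xi=\xi(s)$ and $\zeta=\zeta(s)$, so that $\xi\le\zeta$. Differentiating~\eqref{eq:ab} gives
\[
\frac{d}{dt}\sqrt{a_\tau(t)}=-\frac{1+2\tau(1-t^2)}{2\xi(t)},\qquad
\frac{d}{dt}\sqrt{b_\tau(t)}=\frac{1+2\tau(1-t^2)}{2\zeta(t)}.
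\]
So the derivative of $\xi\sqrt{a_\tau(t)}+\zeta\sqrt{b_\tau(t)}$ has the sign of $\kappa(s)-\kappa(t)$. This function is therefore largest at $t=s$, where it equals $q+p=2$. That is,
\begin{equation}\label{eq:line}
\xi\sqrt{a_\tau(t)}+\zeta\sqrt{b_\tau(t)}\le2,\qquad\forall t\in[0,1].
\end{equation}

{\em Step 2: the size of $x$.} We have $a\le b$, and $\xi\le\zeta$ means $q\sqrt b\le p\sqrt a$. Using $p+q=2$,
\[
ap+bq-2\sqrt{ab}=(\sqrt b-\sqrt a)(q\sqrt b-p\sqrt a)\le0 .
\]
Let $y_\parallel=\iprod y\nu$ and $\Lambda=\big((b'-a')^2+16ab\norm{y_\perp}^2\big)^{1/2}$. By~\eqref{eq:update},
\begin{equation}\label{eq:between}
b'-a'\le\norm x\le\Lambda.
\end{equation}
Consider the matrix
\[
Z=\begin{pmatrix}\sqrt a\,(1-py_\parallel)&\sqrt a\,p\norm{y_\perp}\\ \sqrt b\,q\norm{y_\perp}&\sqrt b\,(1+qy_\parallel)\end{pmatrix},
\qquad\text{for which}\qquad
ZZ^{\top}=\begin{pmatrix}a'&2\sqrt{ab}\norm{y_\perp}\\2\sqrt{ab}\norm{y_\perp}&b'\end{pmatrix}.
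\]
The eigenvalues of $ZZ^\top$ are $(S\pm\Lambda)/2$. They are non-negative, so $\Lambda\le S$, and hence $a''\ge0$.

{\em Step 3: the new pair lies beyond the line.} The function
\[
H(t)=\xi\sqrt{(S-t)/2}+\zeta\sqrt{(S+t)/2}
\]
is concave on $[-S,S]$. Observe that
\[
\xi Z_{11}+\zeta Z_{22}=q(1-py_\parallel)+p(1+qy_\parallel)=2 .
\]
Since $\sqrt{a'}\ge Z_{11}$ and $\sqrt{b'}\ge Z_{22}$, we get $H(b'-a')\ge2$. Von Neumann's trace inequality bounds the trace of a product of two matrices by the sum of the products of their singular values, taken in the same order. Applied to $\operatorname{diag}(\xi,\zeta)$ and $Z$, with $\xi\le\zeta$, it gives $H(\Lambda)\ge2$. By~\eqref{eq:between} and concavity,
\begin{equation}\label{eq:beyond}
\xi\sqrt{a''}+\zeta\sqrt{b''}=H(\norm x)\ge2 .
\end{equation}

If $s'=0$, then $b_\tau(0)=a_\tau(0)\le a''\le b''$. If $s'>0$, then $a_\tau(s')=a''$ by minimality. Comparing~\eqref{eq:line} at $t=s'$ with~\eqref{eq:beyond} then gives $b_\tau(s')\le b''$.
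\end{proof}

\begin{lemma}\label{lem:score}
Let $y_1,\ldots,y_N$ be independent with common mean $\beta u$, where $\norm u=1$ and $\beta\ge\delta$. Suppose that each has variance at most $\delta-(\beta+\delta)^2$. Then
\[
\E\iprod{\mathsf{Score}_\delta(y_1,\ldots,y_N)}{u}\ge1-\frac{e^{-N_2\delta}}{1+N_1\delta}.
\]
\end{lemma}

\begin{proof}
Fix $t>N_1$, let $\tau=(N-t)\delta$, and condition on $y_1,\ldots,y_{t-1}$. Write $\psi_{t-1}=s\nu$ and $u_\parallel=\iprod\nu u$. The input $y=y_t+\delta s\nu$ in~\eqref{eq:next} satisfies
\[
\E\iprod y\nu=\beta u_\parallel+\delta s,\qquad\E\iprod{y_\perp}u=\beta(1-u_\parallel)(1+u_\parallel),\qquad\E\norm y^2\le\delta .
\]
Expand $a'$ and $b'$ in~\eqref{eq:pot} and take expectations. This gives
\begin{align*}
\E\,V_\tau(\psi_t,u)&\le a(1+u_\parallel)\big(1-2p\beta-2ps\delta+p^2\delta\big)+b(1-u_\parallel)\big(1-2q\beta+2qs\delta+q^2\delta\big)\\
&\le a(1+u_\parallel)(1-p^2\delta)+b(1-u_\parallel)(1-q^2\delta)\\
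&\le V_{\tau+\delta}(\psi_{t-1},u).
\end{align*}
The second line uses $\beta\ge\delta$. The third uses $ae^{-p^2\delta}=a_{\tau+\delta}(s)$ and $be^{-q^2\delta}=b_{\tau+\delta}(s)$. Iterating, and using~\eqref{eq:ends},
\begin{equation}\label{eq:chain}
1-\E\iprod{\psi_N}u\le\E\,V_{N_2\delta}(\psi_{N_1},u).
\end{equation}

It remains to treat~\eqref{eq:first}. For $\psi=0$, the right side of~\eqref{eq:pot} equals $e^{-\tau}\norm{u-y}^2$. Put $L_1=N_1\delta$ and write
\[
\frac{y_1+\cdots+y_{N_1}}{1+L_1}=X+\beta'u,\qquad\beta'=\frac{N_1(\beta-\delta)}{1+L_1}\ge0 .
\]
Then $X$ has mean $\frac{L_1}{1+L_1}u$ and variance at most $\frac{L_1}{(1+L_1)^2}$. Since $u=\clip_1(u+\beta'u)$ and $\clip_1$ is non-expansive,
\[
\E\norm{u-\clip_1(X+\beta'u)}^2\le\E\norm{u-X}^2\le\frac1{1+L_1}.
\]
So the right side of~\eqref{eq:chain} is at most $e^{-N_2\delta}/(1+L_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

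Let $m=\nabla Q(\overline w)$. Let $\mathcal V$ be the set of points of the rounding lattice that have norm at most $Mr$. All iterates of~\eqref{eq:ascent} lie in $\mathcal V$, and $|\mathcal V|$ does not depend on $n$ or $T$.

{\em Step 1: the average score points toward $m$.} Condition on Step S1, and suppose that $\norm m\le Mr$. Fix $v\in\mathcal V$ with $\norm{m-v}\ge r$, and let $u=(m-v)/\norm{m-v}$. For $i\in\Hs$, the inputs $\frac\delta r(g_i^t-v)$ are independent. They have mean $\beta u$ with $\delta\le\beta\le2M\delta$, and variance at most $\delta/(1+\theta)^2$. As $\delta\to0$, Lemma~\ref{lem:score} eventually applies, and its bound tends to $1-\phi(L)$.

Let $\psi^{(i)}$ be the score of agent $i$ at $v$. Whatever the agents outside $\Hs$ send,
\[
\iprod{\Psi(v)}u\ge\frac1n\sum_{i\in\Hs}\iprod{\psi^{(i)}}u-\frac fn .
\]
The right side has expectation at least $(1-\alpha)(1-\phi(L))-\alpha-o(1)$, which is eventually at least $3\gamma/2$. The inner products in the sum are independent and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-|\mathcal V|e^{-n\gamma^2/8}$:
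\begin{equation}\label{eq:good}
\iprod{\Psi(v)}{m-v}\ge\gamma\norm{m-v}\qquad\text{for all }v\in\mathcal V\text{ with }\norm{m-v}\ge r .
\end{equation}

{\em Step 2: the error of $\widehat v$.} Suppose that $\norm m\le Mr$ and that~\eqref{eq:good} holds. Let $D$ and $D'$ be the distances from $v$ to $m$ before and after one update~\eqref{eq:ascent}. The projection does not increase the distance to $m$, and rounding adds at most $\gamma^2r/4$. If $D\ge r$, then $\norm{\Psi(v)}\le1$ gives
\[
\norm{v+\gamma r\Psi(v)-m}^2\le D^2-2\gamma^2rD+\gamma^2r^2\le\big(D-\gamma^2r/2\big)^2,
\]
so $D'\le D-\gamma^2r/4$. If $D<r$, then $D'\le(1+2\gamma)r$. Initially $D\le Mr$. Hence after $\lceil4M/\gamma^2\rceil$ updates,
\[
\norm{\widehat v-m}\le(1+2\gamma)r\le(1+2\theta)r .
\]

If $\norm m\le Mr$ but~\eqref{eq:good} fails, then $\norm{\widehat v-m}\le2Mr$, and this event has probability $o(1)$. If $\norm m>Mr$, then $\norm{\widehat v-m}^2\le4\norm m^2\le4\norm m^3/(Mr)$. By Lemma~\ref{lem:loc}, Assumption~\ref{as:lip} and $r\ge\sigma\sqrt{L/T}$, eventually $\E\norm m^3\le C_1r^3$, where $C_1$ does not depend on $M$ or $\Gamma$. Therefore
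\begin{equation}\label{eq:v}
\E\norm{\widehat v-m}^2\le\left((1+2\theta)^2+\frac{4C_1}{M}+o(1)\right)r^2 .
\end{equation}

{\em Step 3: the correction.} Let $x=\overline w-w^*$ and $\widetilde w=w^*+\Gamma x$. By Assumption~\ref{as:dir} and $A(\Gamma x)=\Gamma A(x)$,
\[
\norm{\nabla Q(\widetilde w)-\Gamma m}\le2\Gamma\,\omega(\Gamma\norm x)\norm x .
\]
Strong convexity gives $\lambda\norm{\widetilde w-w(\Gamma\widehat v)}\le\norm{\nabla Q(\widetilde w)-\Gamma\widehat v}$. The definition of $\widehat w$ gives $\Gamma(\widehat w-w^*)=\widetilde w-w'+x$. Combining these three facts,
\begin{equation}\label{eq:three}
\norm{\widehat w-w^*}\le\frac{\norm{\widehat v-m}}{\lambda}+\frac2\lambda\,\omega(\Gamma\norm x)\norm x+\frac{\norm{w'-w(\Gamma\widehat v)}+\norm x}{\Gamma}.
\end{equation}

We take $L^2$ norms in~\eqref{eq:three}. By H\"older's inequality, the middle term contributes at most $\frac2\lambda\norm{\omega(\Gamma\norm x)}_{L^6}\norm x_{L^3}$. This is $o(T^{-1/2})$, because $\norm x_{L^3}\le C_\alpha/\sqrt{N_0}$ and $\omega$ is bounded and tends to zero at zero. Eventually $\norm{\Gamma\widehat v}\le\Gamma Mr\le1$, so by Lemma~\ref{lem:loc} the last term contributes at most $2C_\alpha/(\Gamma\sqrt{N_0})$. With~\eqref{eq:v} we obtain
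\[
\limsup\sqrt{\Err}\le(1+\theta)\sqrt{\frac{L}{1-2\theta}}\sqrt{(1+2\theta)^2+\frac{4C_1}M}+\frac{2\lambda C_\alpha}{\sigma\Gamma\sqrt\theta}.
\]
Choose $L$ close to $\overline c(\alpha)$ and $\theta$ small, and then choose $M$ and $\Gamma$ large. The right side is then at most $\sqrt{\overline c(\alpha)+\varepsilon}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

Fix $0<\pi<\alpha/(1-\alpha)$ and a unit vector $u$. For scalar data $z$, let
\[
\ell(w,z)=\tfrac\lambda2\norm{w-w^0}^2-z\iprod uw .
\]
Let $\D_+$ and $\D_-$ have means $\pm\lambda\Delta$, with $0<\Delta\le R$, and variance at most $\sigma^2$. Both problems satisfy Assumptions~\ref{as:var}--\ref{as:dir}, and their minima are $w^0\pm\Delta u$. Suppose that the laws of a record of $T$ samples are at total variation distance $\pi$. Then there are probability measures $P_0,P_+,P_-$ with
\[
\D_\pm^{\otimes T}=(1-\pi)P_0+\pi P_\pm .
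\]

Under $\D_\pm$, declare each agent faulty independently with probability $\pi/(1+\pi)<\alpha$. A faulty agent draws a record from $P_\mp$ in advance and follows the protocol on that record. For either sign, the $n$ records are then independent with law
\[
\frac{(1-\pi)P_0+\pi P_++\pi P_-}{1+\pi}.
\]
So $\widehat w$ has the same law for both signs.

Let $X$ be the projection of $\iprod{\widehat w-w^0}u$ onto $[-\Delta,\Delta]$. Then $(X\mp\Delta)^2\le\min\{\norm{\widehat w-w^*}^2,4\Delta^2\}$ under $\D_\pm$. Since $(X-\Delta)^2+(X+\Delta)^2\ge2\Delta^2$, one of the signs has $\E(X\mp\Delta)^2\ge\Delta^2$. More than $f$ agents are faulty with probability $o(1)$. Conditionally on any faulty set of size at most $f$, the execution is admissible. Hence
\begin{equation}\label{eq:lb}
\Err\ge(1-o(1))\,\lambda^2T\Delta^2/\sigma^2 .
\end{equation}

Now define $p$ by $(1-p)^T=1-\pi$. Under $\D_\pm$, let $z=\pm\sigma/\sqrt{p(1-p)}$ with probability $p$, and $z=0$ otherwise. The variance is $\sigma^2$. The two laws of the record share only the all-zero record, so their distance is $\pi$. Moreover $\Delta\to0$, and
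\[
\frac{\lambda^2T\Delta^2}{\sigma^2}=\frac{Tp}{1-p}\ge-T\ln(1-p)=\ln\frac1{1-\pi}.
\]
Substituting in~\eqref{eq:lb} and letting $\pi\uparrow\alpha/(1-\alpha)$ proves part (b).

For the bound quoted in Section~\ref{sec:num}, take instead Gaussian $\D_\pm$ with variance $\sigma^2$. Then $\pi=2\Phi(\lambda\Delta\sqrt T/\sigma)-1$, and the same limit in~\eqref{eq:lb} gives $[\Phi^{-1}(1/(2-2\alpha))]^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}}

We choose $\theta$ first, then $M$, then $K\ge\mu M/\theta$, and finally $\alpha_1\le1/4$. Condition on Step S1 of Algorithm~\ref{alg:two}, and suppose that $w^*\in W$. Then $m_j=\nabla Q(w_j)$ satisfies $\norm{m_j}\le2\mu Mr$. For small $\alpha$ this gives $\norm{m_j}^2\le\theta\sigma_k^2$.

{\em Step 1: the non-faulty agents.} Given the past, the averages $\overline g_i$, $i\in\Hs$, in block $j$ are independent with mean $m_j$, and $\E\norm{\overline g_i}^2\le(1+\theta)\sigma_k^2$. Since $\max\{t-B_1,0\}\le t^2/(4B_1)$,
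\[
\norm{\E\clip_{B_1}(\overline g_i)-m_j}\le\frac{(1+\theta)\sigma_k^2}{4B_1}=\frac{(1+\theta)r}2 .
\]
By Markov's inequality, each member of $\Hs$ is deactivated in this block with probability at most $2\sqrt\alpha$. The ratio $B_1/r$ does not depend on $n$ or $T$. So, by Chebyshev's inequality, with probability $1-o(1)$ both of the following hold in all $K$ blocks:
\begin{itemize}
\item at most $3\sqrt\alpha\,n$ members of $\Hs$ are deactivated in the block;
\item the contribution of $\Hs$ to $v_j$ is within $\alpha r$ of its conditional expectation.
\end{itemize}

{\em Step 2: the total error of the filter.} Let $f_j$ be the number of agents outside $\Hs$ that are deactivated in block $j$, so that $\sum_jf_j\le f$. Each of them contributes a vector of norm at most $B_1/n$ to $v_j$. Every other active agent outside $\Hs$ contributes at most $B_2/n$. On the event of Step 1,
\[
\norm{v_j-m_j}\le\frac{(1+\theta)r}2+\frac{f_j}nB_1+\frac fnB_2+\Big(\frac fn+3K\sqrt\alpha\Big)\norm{m_j}+\alpha r .
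\]
The term with $\norm{m_j}$ accounts for the agents that are not active members of $\Hs$. Averaging over the blocks,
\[
\frac1{Kr}\sum_{j=1}^K\norm{v_j-m_j}\le\frac{1+\theta}2+\frac12+\sqrt K\,\alpha^{1/4}+2\mu M\big(\alpha+3K\sqrt\alpha\big)+\alpha+o(1).
\]
If $\alpha_1$ is small enough, the right side is eventually at most $1+\theta$.

{\em Step 3: the output.} Under Assumptions~\ref{as:lip} and~\ref{as:cvx}, the map $w\mapsto w-\nabla Q(w)/\mu$ is $(1-\lambda/\mu)$-Lipschitz. As $w^*\in W$,
\[
\norm{w_{j+1}-w^*}\le(1-\lambda/\mu)\norm{w_j-w^*}+\norm{v_j-m_j}/\mu .
\]
Summing over $j$, on the event of Step 1 we get
\[
\lambda\norm{\widehat w-w^*}\le\frac\lambda K\sum_{j=1}^K\norm{w_j-w^*}\le\frac{\mu Mr}K+(1+\theta)r\le(1+2\theta)r .
\]
If $w^*\in W$ but that event fails, the error is at most $2Mr$, which contributes $o(r^2)$ to the mean square. If $w^*\notin W$, then
\[
\norm{\widehat w-w^*}^2\le4\norm{w_1-w^*}^2\le4\norm{w_1-w^*}^3/(Mr).
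\]
We have $r\ge\sigma\sqrt{\alpha/T}$, and $C_\alpha=C\sqrt\alpha$ in Lemma~\ref{lem:loc}. So this case contributes at most $C_2r^2/(\lambda^2M)$, where $C_2$ depends only on $\theta,\sigma,\lambda,\mu$. Since $Tr^2\to\sigma^2\alpha/(1-\theta)$,
\[
\limsup\Err\le\frac{(1+2\theta)^2+C_2/M}{1-\theta}\;\alpha .
\]
For small $\theta$ and large $M$ this is at most $(1+\varepsilon)\alpha$. Finally, $c(\alpha)=-\ln\big(1-\frac\alpha{1-\alpha}\big)\ge\alpha$. \hfill$\square$

\end{document}
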